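\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Algorithm}{Algorithm}[section]
\newtheorem{Lemma}{Lemma}
\newtheorem{Condition}{Condition}
\newtheorem{Definition}{Definition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\T}{^{\rm T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\ha}{\widehat{\alpha}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\begin{center}
{\LARGE\bf Sparse Fisher's discriminant analysis from uninformed starts, with unthresholded linear constraints}
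\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Sparse discriminant directions are commonly computed one at a time, by a penalized power iteration with linear constraints. Most of the available theory concerns a global maximizer that the iteration need not find, or starts the iteration close to the truth. We analyze the iteration itself, with a fixed lasso level, the same sample in every step, and unthresholded sample constraints. We assume Gaussian data, a well-conditioned within-class covariance matrix, bounded eigenvalues with a constant gap after the $r$-th, and $r$ leading directions supported on $s$ of the $p$ variables. The first $r$ eigenvalues may be tied, and all other directions may be dense. For $r=1$, a nonrandom $s$-sparse start is carried to an error of order $\sqrt{s\log p/n}$ as soon as its correlation with the target is a large multiple of this same quantity. For general $r$, restarting from the coordinate vectors recovers the leading subspace with squared error $O(rs\log p/n)$ when $n\gtrsim rs^2\log p$, and larger families of starts trade computing time for sample size. These results hold for Fisher's problem with up to $n/2$ classes, and for sparse principal component and canonical correlation analysis. For $K$ classes and fixed $r$, random starts succeed when $n\gtrsim Ks\log p$. Examples show that, for this iteration, neither the correlation threshold nor the factor $K$ can be improved in general.
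\end{abstract}

\noindent\underline{\bf Short title}: Sparse FDA from uninformed starts

\section{Introduction}

Fisher's discriminant directions solve a sequence of generalized eigenvalue problems, each constrained by the solutions of the earlier ones. When the number $p$ of variables exceeds the sample size $n$, a standard remedy is to add a sparsity penalty and to solve each problem by a power iteration with convex steps. Methods of this kind include those of Witten and Tibshirani (2011), Gaynanova, Booth and Wells (2013) and Qi et al.\ (2015). Closely related iterations are used for sparse principal component analysis (PCA); see Journ\'ee et al.\ (2010).

Two difficulties separate these methods from their theory. The first comes from the constraints. Their coefficient vectors are products of a sample covariance matrix with the earlier estimates, and they are not consistent. Luo and Qi (2015) therefore thresholded these vectors and assumed that the population versions are sparse. For a fixed number of classes they obtained consistency and asymptotic optimality, and they left the unthresholded method open. The second difficulty is nonconvexity. Their theorems concern global maximizers, while the iteration only seeks a stationary point. Bing, Li and Wegkamp (2024) still single out this obstacle for the sequential formulation. Convex methods avoid it, but they assume that all the discriminant directions are sparse (Mai, Yang and Zou, 2019; Cai and Zhang, 2019; Gaynanova, 2020).

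When only the leading directions are $s$-sparse, the usual approach is to analyze an iteration from a good initial vector (Ma, 2013; Yuan and Zhang, 2013; Tan et al., 2018). Outside the spiked covariance model, that vector is typically supplied by a semidefinite relaxation, under the condition $n\gtrsim s^2\log p$ (Vu et al., 2013; Gao, Ma and Zhou, 2017). The closest work to ours is Kumar et al.\ (2026). They prove a global guarantee for a restarted variant of the truncated power method, which finds one sparse principal component of a general covariance matrix from $s^2\,{\rm polylog}(p)$ observations. They also describe a barrier to obtaining several components by deflating the covariance matrix. We share with them the idea of restarting from coordinate vectors and letting the iterates be much less sparse than the target.

In this paper we treat both difficulties at once. We assume Gaussian data, bounded spectra, a constant gap after the $r$-th eigenvalue, and a common support of size $s$ for the first $r$ directions. Our main finding is that a very weak start is enough. For one direction, a nonrandom $s$-sparse start only needs a correlation with the target of the order $\sqrt{s\log p/n}$, which is the order of the final estimation error. For $r$ directions, a factor $\sqrt r$ more suffices, provided that $n\gtrsim r^2s\log p$. No thresholding of the constraints and no gaps among the first $r$ eigenvalues are needed, and the error of a direction does not grow with its index. There are three consequences.
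\begin{itemize}
\item[(1)] Coordinate starts recover the whole leading subspace when $n\gtrsim rs^2\log p$, with no semidefinite program and no sample splitting. This holds for Fisher's problem, PCA and canonical correlation analysis (CCA).
\item[(2)] For fixed $r$, a family of $(5p)^k$ starts lowers the requirement to $n\gtrsim s^2\log p/k$, for any $k\le s$. Such a trade-off was obtained for the single-spike PCA model by Holtzman, Soffer and Vilenchik (2020) and Ding et al.\ (2024). Here the rest of the spectrum is unstructured, and both matrices of the eigenvalue problem may be unknown.
\item[(3)] For Fisher's problem with $K$ classes and fixed $r$, random starts succeed when $n\gtrsim Ks\log p$. This is below the requirement $s^2\log p$ of the relaxations when $K\ll s$.
\end{itemize}

The proof compares the iteration with an auxiliary one, run on data from which the leading canonical variates have been removed. Auxiliary trajectories were used to study random initialization in phase retrieval by Chen et al.\ (2019), and our recursion for the angle follows the noisy power method of Hardt and Price (2014). The point here is that the convex step keeps the two sparse trajectories within a constant multiple of the current signal, even under estimated constraints.

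Section 2 gives the notation and the models, Section 3 the algorithm, and Section 4 the results. The theorems are proved in Appendix A and the lemmas in Appendix B.

\section{Fisher's discriminant analysis}

We write $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ for the usual vector norms and $\|\cdot\|_F$ for the Frobenius norm. A vector is $s$-sparse if it has at most $s$ nonzero coordinates. Let $B$ be a nonnegative definite and $\Sigma$ a positive definite $p\times p$ matrix. Their generalized eigenpairs satisfy
\[
B\alpha_j=\nu_j\Sigma\alpha_j,\qquad \alpha_i\T\Sigma\alpha_j=\mathbf 1_{\{i=j\}},\qquad \nu_1\ge\cdots\ge\nu_p\ge0 .
\]
For $r<p$, put $A=[\alpha_1,\ldots,\alpha_r]$ and let $V$ be its column space. Our main model is the following.

\medskip\noindent{\bf Model (F).} There are $K$ classes with nonrandom sizes $n_k\ge1$ and $n=\sum_kn_k\ge2K$. The observations are independent, with law $N_p(\mu_k,\Sigma)$ in class $k$. With $\bar\mu=\sum_kn_k\mu_k/n$, the between-class matrix is $B=\sum_k(n_k/n)(\mu_k-\bar\mu)(\mu_k-\bar\mu)\T$. Let $\bar x_k$ and $\bar x$ be the sample class means and the overall mean. Let $F$ be the $K\times p$ matrix with rows $\sqrt{n_k/n}\,(\bar x_k-\bar x)\T$. Then $\hB=F\T F$, and $\hS$ is the pooled within-class covariance matrix with divisor $n-K$.

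\medskip
Two other problems have the same form. In both, $X$ has $n$ independent $N_p(0,B)$ rows and $\hB=X\T X/n$.

\medskip\noindent{\bf Model (P).} In PCA, $\Sigma=\hS=I$.

\medskip\noindent{\bf Model (C).} In CCA the variables form two blocks. Let $J$ be diagonal, with entries $1$ on the first block and $-1$ on the second. Then $\Sigma=(B+JBJ)/2$ and $\hS=(\hB+J\hB J)/2$ are the block diagonal parts of $B$ and $\hB$. An eigenvalue $\nu_j>1$ is one plus a canonical correlation, and $\alpha_j$ stacks the corresponding pair of canonical directions.

\section{Sparse Fisher's discriminant analysis with unthresholded linear constraints}

\subsection{The iteration}

Choose $\hM=\hS$ or $\hM=\hB$; all results hold for either choice. The second gives the unthresholded constraints discussed by Luo and Qi (2015). At stage $i$, let $\hA=[\ha_1,\ldots,\ha_{i-1}]$ collect the earlier estimates, and put
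\[
\cL=\{x\in\R^p:\hA\T\hM x=0\},
\]
with $\cL=\R^p$ when $i=1$. For an input $\xi\in\R^p$ and a tuning parameter $\kappa>0$, one step solves
\begin{align}
\beta(\xi)=\mathop{\rm argmin}_{x\in\cL}\Big\{\tfrac12x\T\hS x-x\T\xi+\kappa\|x\|_1\Big\}.\label{step}
\end{align}
We take the minimizer of least Euclidean norm, and set $\beta(\xi)=0$ if there is none. Write $\|x\|_n=(x\T\hS x)^{1/2}$ and $f(x)=x\T\hB x-2\kappa\|x\|_1$.

\begin{Algorithm}\label{alg}
For $i=1,\ldots,r$, do the following.
\begin{itemize}
\item[1.] For each starting input $\xi^{(0)}$ of Section 3.2, compute
\[
\alpha^{(t)}=\beta(\xi^{(t)})/\|\beta(\xi^{(t)})\|_n,\qquad \xi^{(t+1)}=\hB\alpha^{(t)},\qquad t=0,1,\ldots.
\]
Discard the run if a denominator vanishes. Otherwise stop at the first $t\ge1$ with $f(\alpha^{(t)})-f(\alpha^{(t-1)})\le\kappa^2$, and output $\alpha^{(t)}$.
\item[2.] Let $\ha_i$ be an output with the largest value of $f$.
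\end{itemize}
\end{Algorithm}

The iteration is not new. A nonzero $\beta=\beta(\xi)$ is proportional to a maximizer of $\xi\T x$ over $x\in\cL$ with $x\T\hS x+\tau\|x\|_1^2\le1$, where $\tau=\kappa/\|\beta\|_1$. So it is the step in Algorithm 3.1 of Luo and Qi (2015), with a pure squared $l_1$ penalty whose weight $\tau$ is recalibrated at each step. It is also a minorization step of the type used by Witten and Tibshirani (2011), with the full matrix $\hS$. For the first principal component it is soft thresholding.

\subsection{The starting inputs}

{\it Sparse starts.} Let $\cA$ be a nonrandom family of at most $(5p)^s$ vectors, each $s$-sparse with Euclidean norm one. In Model (C) they are supported in the first block. For $a_0\in\cA$, the starting input is
\begin{align}
\xi^{(0)}=\hB(a_0-Z\widehat\Pi a_0),\qquad \widehat\Pi=\hA(\hA\T\hM\hA)^{-1}\hA\T\hM.\label{start}
\end{align}
Here $Z=I$ in Models (F) and (P), and $Z=I+J$ in Model (C). This removes the directions already found. At the first stage $\xi^{(0)}=\hB a_0$.

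\medskip\noindent{\it Random starts.} In Model (F) we may instead take $\xi^{(0)}=F\T\theta$, where the vector $\theta$ of class scores is uniform on the unit sphere of $\R^K$. We draw $m$ such vectors at each stage, independently of each other and of the data.

\section{Consistency and asymptotic optimality}

We use two conditions, in which $c_0\ge1$ is a constant.

\begin{Condition}\label{c1}
The data follow Model (F), (P) or (C), with $\log n\le p$. The eigenvalues of $\Sigma$ lie in $[c_0^{-1},c_0]$.
\end{Condition}

\begin{Condition}\label{c2}\quad
\begin{itemize}
\item[(a)] $\nu_1\le c_0$ and $\nu_r-\nu_{r+1}\ge c_0^{-1}$. In Model (C), also $\nu_r>1$.
\item[(b)] The vectors $\alpha_1,\ldots,\alpha_r$ vanish outside a set $S$ of $s$ coordinates.
\end{itemize}
\end{Condition}

No sparsity is assumed for $\Sigma$, $\Sigma^{-1}$, the class means, the vectors $\Sigma\alpha_j$, or the directions after the $r$-th. Note that $r\le s$. The tuning parameter satisfies
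\begin{align}
\kappa\ge C_1\sqrt{\frac{\log p}{n}},\qquad\text{and we put}\quad\eps=\kappa\sqrt s.\label{tune}
\end{align}
Let $P_V$ and $\widehat P$ be the orthogonal projections onto $V$ and onto the span of $\ha_1,\ldots,\ha_r$.

\subsection{The case of sparse starts}

\begin{Definition}
The family $\cA$ has correlation $\rho\in(0,1]$ with $V$ if, for every $a\in V$ with $a\T\Sigma a=1$, some $a_0\in\cA$ satisfies $|a\T\Sigma a_0|\ge\rho$.
\end{Definition}

When $r=1$, the family may consist of a single vector.

\begin{Theorem}\label{t1}
Suppose that Conditions \ref{c1} and \ref{c2} hold and that $\cA$ has correlation $\rho$ with $V$. There are positive constants $C_1,c_1,C$, depending only on $c_0$, with the following property. If \eqref{tune} holds and
\begin{align}
\eps\le c_1\min\{\rho/\sqrt r,\ 1/r\},\label{size}
\end{align}
then, with probability at least $1-C/p$, every run of Algorithm \ref{alg} ends within $C\kappa^{-2}$ steps, and
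\begin{align}
\max_{i\le r}\|(I-P_V)\ha_i\|_2\le C\eps,\qquad \max_{i\le r}\|\ha_i\|_1\le C\sqrt s,\qquad \|\widehat P-P_V\|_F^2\le Cr\eps^2.\label{main}
\end{align}
Suppose further that $\nu_j-\nu_{j+1}\ge c_0^{-1}$ for all $j\le r$. Then, on the same event, $\|\ha_i-\alpha_i\|_2\le C\eps$ for all $i\le r$, after sorting the estimates by $\ha_i\T\hB\ha_i$ and choosing their signs.
\end{Theorem}

The required correlation is so small that it can be guaranteed without any knowledge of $V$.

\begin{Corollary}\label{cor}
Suppose that Conditions \ref{c1} and \ref{c2} hold, and take $\kappa=C_1\sqrt{\log p/n}$. For $1\le k\le s$ there is a family of at most $(5p)^k$ starts, not depending on $B$ or $\Sigma$, such that if
\[
n\ge C\,rs\max\{s/k,\ r\}\log p,
\]
then the conclusions of Theorem \ref{t1} hold. In particular, $\|\widehat P-P_V\|_F^2\le Crs\log p/n$ with probability at least $1-C/p$. For $k=1$ the starts are coordinate vectors, and the condition is $n\ge Crs^2\log p$.
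\end{Corollary}

\begin{Remark}
Let $r$ be fixed and $\log(ep/s)\asymp\log p$. Then $s\log p/n$ is the order of the minimax risk in sparse PCA (Vu and Lei, 2013) and sparse CCA (Gao et al., 2015). Under the planted clique hypothesis, the exponent $2$ of $s$ in the case $k=1$ cannot be lowered in general by a polynomial time method (Gao, Ma and Zhou, 2017).
\end{Remark}

\begin{Remark}
Bounds on the noise that are uniform over sparse vectors do not suffice for Theorem \ref{t1}. Early iterates may have about $\kappa^{-2}$ nonzero coordinates, and the uniform bound over such vectors is $\kappa^{-1}\sqrt{\log p/n}$. To make both this and $\kappa\sqrt s$ smaller than $\rho$, one needs $n\gtrsim s\log p/\rho^4$. The auxiliary iteration reduces this to $s\log p/\rho^2$. For coordinate starts it reduces $s^3$ to $s^2$.
\end{Remark}

\subsection{The case of random starts}

\begin{Theorem}\label{t2}
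Suppose that Conditions \ref{c1} and \ref{c2} hold in Model (F), and use $m\le p$ random starts at each stage. There are positive constants $C_1,c_1,C$, depending only on $c_0$ and $r$, such that if \eqref{tune} holds and $K\eps^2\le c_1$, then the conclusions of Theorem \ref{t1} hold with probability at least $1-r2^{-m}-C/p$.
\end{Theorem}

With equality in \eqref{tune}, the condition is $n\gtrsim Ks\log p$. The next theorem shows that the thresholds $\rho\asymp\eps$ and $K\eps^2\asymp1$ are the right ones for Algorithm \ref{alg}. It makes no claim about other algorithms.

\begin{Theorem}\label{t3}
Let $r=1$, $c_0=2$, $2\le s\le p$, $\log n\le p$ and $\eps\le1/2$. Let \eqref{tune} hold with $C_1$ large enough.
\begin{itemize}
\item[(a)] Let $0<\rho\le\eps/6$. There are an instance of Model (P) satisfying Conditions \ref{c1} and \ref{c2} and a sparse start with correlation $\rho$ such that, with probability at least $1-C/p$, every iterate is orthogonal to $\alpha_1$.
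\item[(b)] Let $2\le K\le n/2$. There is an instance of Model (F) satisfying Conditions \ref{c1} and \ref{c2} in which a random start is discarded with probability at least $1-2e^{-K\eps^2/8}-C/p$.
\end{itemize}
\end{Theorem}

Finally we return to classification. With $\hA=[\ha_1,\ldots,\ha_r]$, put $\widehat D=\hA(\hA\T\hS\hA)^{-1}\hA\T$. As in Luo and Qi (2015), assign a new observation $x$ to the class that minimizes $(x-\bar x_k)\T\widehat D(x-\bar x_k)$. Under equal prior probabilities, let $R_n$ be the error rate of this rule given the data and the starts, and let $R_{OPT}$ be the Bayes error.

\begin{Theorem}\label{t4}
In the setting of Theorem \ref{t2}, let the constants also depend on $K$. Suppose that the class sizes are equal, that $r={\rm rank}(B)$, and that $\|\mu_j-\mu_k\|_2\ge c_0^{-1}$ for $j\ne k$. Then, with probability at least $1-r2^{-m}-C/p$,
\[
\frac{R_n}{R_{OPT}}-1\le C\eps^2 .
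\]
\end{Theorem}

Thus, for fixed $K$, the computed sequential rule attains the rate $s\log p/n$ that Cai and Zhang (2019) obtain for a convex method.

\begin{Remark}
Luo and Qi (2015) allow $l_1$ sparsity and diverging eigenvalues, and they keep $\tau$ fixed along the iteration. Our theorems do not cover these cases. Normality is used to make the leading variates independent of the others. We do not claim that the dependence on $r$ is optimal.
\end{Remark}

\appendix
\section*{Appendix A: Proofs of theorems}
\setcounter{section}{1}\setcounter{equation}{0}

We fix some notation and state six lemmas, which are proved in Appendix B.

In Model (F), call the between-class matrix $B_0$, and from now on write $B=\mathbb E\hB=B_0+(K-1)\Sigma/n$. This changes neither the directions nor the gaps, and Condition \ref{c2} still holds after increasing $c_0$ by one. We have the standard representation
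\[
F=F_0+n^{-1/2}QG,\qquad \hS=W\T W/(n-K).
\]
Here $Q$ is a projection of rank $K-1$, $QF_0=F_0$ and $F_0\T F_0=B_0$. The matrices $G$ and $W$ have $K$ and $n-K$ rows, and all these rows are independent $N_p(0,\Sigma)$. Let $P$ be the projection of $\R^K$ onto the column space of $F_0A$.

Put $g=c_0^{-1}$ and $N={\rm diag}(\nu_1,\ldots,\nu_r)$, and let $M\in\{\Sigma,B\}$ be the mean of $\hM$. Define $\|x\|_\kappa=\|x\|_2+\kappa\|x\|_1$, with dual norm $\|\cdot\|_*$. A vector $a$ supported on $S$ satisfies $\kappa\|a\|_1\le\eps\|a\|_2$. Unless another norm is named, $O(\cdot)$ refers to the Euclidean or the operator norm.

\medskip\noindent{\it Constants.} A constant $\Lambda\ge2c_0^{5/2}+1$ is chosen first. It depends on $c_0$ in Theorem \ref{t1}, and on $(c_0,r)$ in Theorem \ref{t2}. Generic constants $C,c$ depend only on $(c_0,\Lambda)$, and in Lemmas \ref{l1}--\ref{l3} only on $c_0$. Lemma \ref{l5} supplies a constant $C_*\ge1$ depending only on $(c_0,\Lambda)$. We then choose a small constant $\delta$, then $C_1$ large, and finally $c_1$ so small that
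\begin{align}
\eta:=2C_*\sqrt r\,\eps\qquad\text{satisfies}\qquad \eta\le\delta^2\rho,\quad \sqrt r\,\eta\le\delta.\label{small}
\end{align}
For random starts, $\rho=K^{-1/2}$.

\begin{Lemma}\label{l1}
There is an event $\Omega$ of probability at least $1-C/p$ on which, for $\Delta=\hB-B$ and for $\Delta=\hS-\Sigma$,
\begin{align}
|x\T\Delta y|&\le\delta\|x\|_\kappa\|y\|_\kappa&&\text{for all }x,y,\label{E1}\\
|x\T\Delta y|&\le\delta(\eps\|x\|_2+\kappa\|x\|_1)\|y\|_2&&\text{for all $x$ and all $s$-sparse }y.\label{E2}
\end{align}
\end{Lemma}

In particular, $|x\T\hB y|+|x\T\hS y|\le C\|x\|_\kappa\|y\|_\kappa$ on $\Omega$.

Next we remove the leading variates. Put $\tA=A$ in Models (F) and (P), and $\tA=[A,JA]$ in Model (C). In the last case $J\alpha_j$ has eigenvalue $2-\nu_j<1$ for $j\le r$. So in every model the columns of $\tA$ are $\Sigma$-orthonormal eigenvectors supported on $S$. Define
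\[
H=\{x:\tA\T\Sigma x=0\}.
\]
In Models (P) and (C), let $B^\circ=\hB$ and let $\cF$ be the $\sigma$-field generated by $\{Xx:x\in H\}$. In Model (F), let $B^\circ=F\T(I-P)F$, and let $\cF$ be generated by $\{Wx,(Q-P)Gx:x\in H\}$ and all the random scores $\theta$.

\begin{Lemma}\label{l2}
The bilinear forms of $\hS$ and $B^\circ$ on $H\times H$ are $\cF$-measurable. For each $\cF$-measurable $u\in H$, the probability that $\Omega$ occurs and the inequality
\begin{align}
\|\tA\T\hS u\|_2+\|\tA\T\hB u\|_2+\|(\hB-B^\circ)u\|_*\le\eps\|u\|_\kappa\label{dec}
\end{align}
fails is at most $Cp^{-10s}$.
\end{Lemma}

Let $\gamma(\xi)$ be defined by \eqref{step} with $H$ in place of $\cL$. The {\it auxiliary sequence} of an input $\xi^\circ$ is
\[
\gamma_0=\gamma(\xi^\circ),\qquad u_t=\gamma_t/\|\gamma_t\|_n,\qquad\gamma_{t+1}=\gamma(B^\circ u_t),
\]
where $u_t=0$ if the denominator vanishes. This sequence is $\cF$-measurable whenever the restriction of $x\mapsto x\T\xi^\circ$ to $H$ is. We call an input $\xi$ {\it tame} if
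\[
|x\T\xi|\le\Lambda\|x\|_2+\tfrac14\kappa\|x\|_1\qquad\text{for all }x.
\]

The remaining lemmas are deterministic statements on $\Omega$. They concern stage $i$ under the following induction hypothesis.

\medskip\noindent$(H_i)$\quad For each $j<i$, the vector $\ha_j$ is the output of a run at stage $j$ with a tame start, and $f(\ha_j)\ge\nu_r-g/2$. Moreover, $\ha_j=AR_j+e_j$ with $\|e_j\|_2\le C_*\eps$ and $\kappa\|e_j\|_1\le C_*\eps^2$.

\medskip
Then $\hA=AR+E$, where $\|Ew\|_\kappa\le\eta\|w\|_2$ for all $w$. Put $V_i=V\cap\cL$. This space is nonzero for $i\le r$.

\begin{Lemma}\label{l3}
Let $2\le i\le r+1$. The matrix $\hG=\hA\T\hM\hA$ is diagonal. All singular values of $\hG$, $R$ and $T=A\T\hM\hA$ lie in $[c,C]$. We have $T=DR+O(\eta)$, where $D=A\T MA\in\{I,N\}$. Also $\|\hA w\|_2\le C\|w\|_2$ and $\kappa\|\hA w\|_1\le C\eta\|w\|_2$.
\end{Lemma}

\begin{Lemma}\label{l4}
For a tame $\xi$, the minimizers $\beta(\xi)$ and $\gamma(\xi)$ exist. They have $\|\cdot\|_\kappa$-norm at most $C$ and at most $C\kappa^{-2}$ nonzero coordinates. In a run with a tame start, all inputs are tame and the run ends within $C\kappa^{-2}$ steps. If $\alpha$ is an iterate and $b=\|\beta(\hB\alpha)\|_n$, then $b\ge f(\alpha)$. If $b>0$, the next iterate $\alpha^+$ satisfies
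\begin{align}
f(\alpha^+)-f(\alpha)\ge b\|\alpha^+-\alpha\|_n^2.\label{ascent}
\end{align}
\end{Lemma}

\begin{Lemma}\label{l5}
Let $x$ be the output of a run with a tame start, and suppose that $f(x)\ge\nu_r-g/2$. Put $v=A\T\Sigma x$ and $h=x-Av$. Then $\|h\|_2\le C_*\eps$ and $\kappa\|h\|_1\le C_*\eps^2$. Moreover, $\|(bI-N)v\|_2\le C\eta$ for some number $b$.
\end{Lemma}

The last lemma is the main step. Define the signal in an input by
\[
\sigma(\xi)=\max\{a\T\xi:\ a\in V_i,\ \|a\|_n=1\}.
\]

\begin{Lemma}\label{l6}
Let $\xi$ and $\xi^\circ$ be tame inputs with
\begin{align}
\sigma(\xi)\ge\rho/\Lambda,\qquad\|\xi-\xi^\circ\|_*\le\Lambda\sigma(\xi),\qquad\|\tA\T\xi^\circ\|_2\le\Lambda\eps.\label{good}
\end{align}
Suppose that the auxiliary sequence $\gamma_t$ of $\xi^\circ$ satisfies \eqref{dec} for all $t\le t_0=\lceil C\log(e/\rho)\rceil$. Then the run started from $\xi$ is not discarded, and its output $x$ has $f(x)\ge\nu_r-g/2$.
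\end{Lemma}

\subsection*{A.1\quad Proof of Theorem \ref{t1}}

For $a_0\in\cA$, put
\[
a_V=AA\T\Sigma a_0,\qquad u=a_0-Za_V,\qquad\xi^\circ=B^\circ u .
\]
In each model $Za_V=\tA\tA\T\Sigma a_0$; in Model (C) this uses $Ja_0=a_0$ and $J\Sigma=\Sigma J$. Hence $u$ is a nonrandom $2s$-sparse vector in $H$. The auxiliary sequence of $\xi^\circ$ is therefore $\cF$-measurable, and it does not depend on the stage.

Since $\rho\ge\kappa\ge n^{-1/2}$, we have $t_0\le Cp$. By Lemmas \ref{l1} and \ref{l2}, with probability at least $1-C/p$, the event $\Omega$ occurs and \eqref{dec} holds for $u,\gamma_0,\ldots,\gamma_{t_0}$ and all $a_0\in\cA$. We work on this event.

Assume $(H_i)$ for some $i\le r$. We check that all starts are tame and that one of them satisfies \eqref{good}. The constants in this check depend only on $c_0$, and terms involving $\hA$ or $R$ are absent when $i=1$.

By Lemma \ref{l3}, $\tilde a=a_0-Z\widehat\Pi a_0$ has $\|\tilde a\|_\kappa\le C$. So \eqref{E1} and \eqref{dec} show that $\xi=\hB\tilde a$ and $\xi^\circ$ are tame when $\Lambda$ is large enough.

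We have $A\T M(a_0-a_V)=0$. By \eqref{E2} and the bound on $E$, it follows that $\hA\T\hM(a_0-a_V)=O(\eta)$. The matrix $\hA\T\hM AR=\hG+O(\eta)$ is invertible. Put
\[
w=(\hA\T\hM AR)^{-1}\hA\T\hM a_V,\qquad a'=a_V-ARw .
\]
Then $a'\in V_i$ and $\|a'\|_2\le C$. Also $\hG^{-1}\hA\T\hM a_0=w+O(\eta)$, so that
\begin{align}
\|\tilde a-u-Za'\|_\kappa\le C\eta.\label{startdec}
\end{align}

Since $R$ has fewer than $r$ columns, there is $a\in V$ with $a\T\Sigma a=1$ and $a\T\Sigma AR=0$. Choose $a_0\in\cA$ with $|a\T\Sigma a_0|\ge\rho$. Then $|a\T\Sigma a'|=|a\T\Sigma a_0|\ge\rho$, and so $\|a'\|_2\ge c\rho$.

Now $(a')\T Bu=0$ and $(a')\T BZa'=(a')\T Ba'\ge c\|a'\|_2^2$. Hence \eqref{startdec}, \eqref{E2} and \eqref{small} give
\[
\sigma(\xi)\ge c\|a'\|_2-C\eta\ge\tfrac c2\|a'\|_2 .
\]
By \eqref{startdec} and \eqref{dec},
\[
\|\xi-\xi^\circ\|_*\le\|\hB(\tilde a-u)\|_*+\|(\hB-B^\circ)u\|_*\le C\|a'\|_2,\qquad\|\tA\T\xi^\circ\|_2\le C\eps .
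\]
Thus \eqref{good} holds for a $\Lambda$ that depends only on $c_0$.

By Lemma \ref{l6}, some output has $f\ge\nu_r-g/2$. The same is then true of $\ha_i$, and Lemma \ref{l5} gives $(H_{i+1})$. By induction, $(H_{r+1})$ holds. This proves the first two bounds in \eqref{main}. By Lemma \ref{l3}, the smallest singular value of $\hA=AR+E$ is at least $c$. Therefore
\[
\|\widehat P-P_V\|_F^2=2\|(I-P_V)\widehat P\|_F^2\le C\|E\|_F^2\le Cr\eps^2 .
\]
The bound on the number of steps is in Lemma \ref{l4}.

If the first $r$ gaps are all at least $c_0^{-1}$, then $r\le c_0^2$. By the last assertion of Lemma \ref{l5}, all coordinates of $R_i$ except one are $O(\eps)$. Since $\|\ha_i\|_n=1$, we have $\|R_i\|_2=1+O(\eps)$. Thus $\ha_i=\pm\alpha_{\pi(i)}+O(\eps)$ in the norm $\|\cdot\|_\kappa$, for some index $\pi(i)\le r$. The map $\pi$ is a permutation, because the singular values of $R$ are at least $c$. Finally $\ha_i\T\hB\ha_i=\nu_{\pi(i)}+O(\eps)$, so sorting restores the order.\qed

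\subsection*{A.2\quad Proof of Corollary \ref{cor}}

For each set of $k$ coordinates, take a $1/2$-net of its unit sphere with at most $5^k$ points. Let $\cA$ be the union of these nets. In Model (C) use coordinates of the first block only, and all of them if there are fewer than $k$. For $k=1$ the coordinate vectors suffice.

Let $a\in V$ with $a\T\Sigma a=1$. Put $\bar a=a$ in Models (F) and (P), and $\bar a=(a+Ja)/2$ in Model (C). Then $\bar a\T\Sigma a\ge1/2$ and $\|\bar a\|_2\le\sqrt{c_0}$. So the restriction of $\Sigma a$ to the support of $\bar a$ has norm at least $1/(2\sqrt{c_0})$. Its $k$ largest coordinates carry at least a fraction $k/s$ of the squared norm. Hence $\cA$ has correlation $\rho=\frac14\sqrt{k/(c_0s)}$ with $V$, and Theorem \ref{t1} applies.\qed

\subsection*{A.3\quad Proof of Theorem \ref{t2}}

For each score vector $\theta$, put $\xi=F\T\theta$ and $\xi^\circ=F\T(I-P)\theta$. For $x\in H$ we have $x\T\xi^\circ=\theta\T\{(I-P)F_0x+n^{-1/2}(Q-P)Gx\}$, which is $\cF$-measurable.

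Given $\theta$, each of $\xi$ and $\xi^\circ$ is Gaussian, with mean of norm at most $c_0$ and covariance at most $\Sigma/n$. Since $(I-P)F_0A=0$, the vector $A\T\xi^\circ$ is centered Gaussian with covariance at most $I_r/n$. There are at most $rp$ score vectors. So, with probability at least $1-C/p$, the event $\Omega$ occurs and the following hold for all of them:
\begin{itemize}
\item the centered parts of $\xi$ and $\xi^\circ$ have $l_\infty$ norm at most $\kappa/4$, so both inputs are tame;
\item $\|A\T\xi^\circ\|_2\le\eps$;
\item the auxiliary sequence satisfies \eqref{dec} up to time $t_0$.
\end{itemize}
On $\Omega$ we have $\|Fx\|_2\le C\|x\|_\kappa$, and so $\|\xi-\xi^\circ\|_*\le C\|P\theta\|_2$.

At stage $i$, pick $a\in V_i$ with $\|a\|_n=1$ before drawing the new scores. By \eqref{E2}, $\|Fa\|_2\ge c$. We claim that, with conditional probability at least $1/2$, a new score satisfies
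\[
|\theta\T Fa|\ge\frac{\|Fa\|_2}{9\sqrt K}\qquad\text{and}\qquad\|P\theta\|_2^2\le\frac{20r}{K}.
\]
Indeed, write $\theta=\omega/\|\omega\|_2$ with $\omega$ standard normal. A fixed coordinate of $\omega$ exceeds $1/2$ in absolute value with probability more than $0.6$. By Markov's inequality, the events $\|\omega\|_2^2>20K$ and $\|P\theta\|_2^2>20r/K$ each have probability at most $0.05$.

For such a score, \eqref{good} holds with $\rho=K^{-1/2}$ and with $\Lambda$ equal to $\sqrt r$ times a constant depending only on $c_0$. So, except with conditional probability $2^{-m}$, Lemmas \ref{l6} and \ref{l5} take $(H_i)$ to $(H_{i+1})$. The proof ends as in A.1.\qed

\subsection*{A.4\quad Proof of Theorem \ref{t3}}

(a) Let $e$ be the first coordinate vector. Let $v$ have entries $(s-1)^{-1/2}$ in positions $2,\ldots,s$ and zeros elsewhere. Take $B=I+vv\T$ and $a_0=\sqrt{1-\rho^2}\,e+\rho v$. By \eqref{bern} below, with probability at least $1-C/p$, both $(\hB-B)a_0$ and $(\hB-B)e$ have $l_\infty$ norm at most $\kappa/2$.

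Now $Ba_0=\sqrt{1-\rho^2}\,e+2\rho v$, and $2\rho\|v\|_\infty\le\kappa/2$. So soft thresholding of $\hB a_0$ at level $\kappa$ keeps the first coordinate and no other. The same is true of $\hB e$. Every iterate therefore equals $e$, which is orthogonal to $\alpha_1=v$.

(b) Let $v$ have $s$ entries equal to $s^{-1/2}$ and the rest zero. Take $\Sigma=I$, and choose the means so that $F_0=\theta_*v\T$, where $\theta_*$ is a unit vector in the range of $Q$. With probability at least $1-2e^{-K\eps^2/8}$ we have $|\theta_*\T\theta|\le\eps/2$. With probability at least $1-C/p$ we have $\|n^{-1/2}G\T Q\theta\|_\infty\le\kappa/4$. When both hold, $\|F\T\theta\|_\infty\le3\kappa/4$, and zero is the only minimizer in \eqref{step}.\qed

\subsection*{A.5\quad Proof of Theorem \ref{t4}}

We work on the event of Theorem \ref{t2}. At the cost of probability $C/p$, we also assume $\max_k\|\bar x_k-\mu_k\|_\infty\le\kappa$.

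The matrix $\widehat D$ is unchanged if $\hA$ is replaced by $A_1=\hA R^{-1}$. The columns of $A_1-A$ are $O(\eps)$ in the norm $\|\cdot\|_\kappa$. Hence $A_1\T\hS A_1=I+O(\eps)$ and $A_1\T(\bar x_k-\mu_k)=O(\eps)$.

Fix $j\ne k$. We have $c\le\|\mu_j-\mu_k\|_2\le C$. Since $r={\rm rank}(B_0)$, the vector $w=\Sigma^{-1}(\mu_j-\mu_k)$ equals $AA\T(\mu_j-\mu_k)$. Therefore $\widehat w=\widehat D(\bar x_j-\bar x_k)=w+O(\eps)$. Put
\[
\ell_{jk}(x)=w\T\{x-(\mu_j+\mu_k)/2\},\qquad\widehat\ell_{jk}(x)=\widehat w\T\{x-(\bar x_j+\bar x_k)/2\}.
\]
The difference $d_{jk}=\widehat\ell_{jk}-\ell_{jk}$ is affine in $x$. Under the law of class $j$, with expectation $\mathbb E_j$, it satisfies $\mathbb E_jd_{jk}^2\le C\eps^2$.

Let $\phi_j$ be the density of class $j$. Suppose that the Bayes rule chooses $j$ at $x$ and our rule chooses $k$. Then $0\le\ell_{jk}\le|d_{jk}|$, and $\phi_j-\phi_k=\phi_j(1-e^{-\ell_{jk}})\le\phi_j\ell_{jk}$. Thus
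\[
R_n-R_{OPT}\le\frac1K\sum_{j\ne k}\mathbb E_j\big[\ell_{jk}\mathbf 1\{0\le\ell_{jk}\le|d_{jk}|\}\big].
\]
The variable $\ell_{jk}$ is Gaussian, with bounded mean and with variance in $[c,C]$. By regression, $d_{jk}=a\ell_{jk}+d'$, where $|a|\le C\eps\le1/2$, the variable $d'$ is independent of $\ell_{jk}$, and $\mathbb E_j(d')^2\le C\eps^2$. The event in the indicator implies $0\le\ell_{jk}\le2|d'|$. Since $\ell_{jk}$ has a bounded density, each term is at most $C\eps^2$. Finally $R_{OPT}\ge c$, because the Mahalanobis distances are bounded.\qed

\section*{Appendix B: Proofs of technical lemmas}
\setcounter{section}{2}\setcounter{equation}{0}

\begin{proof}[Proof of Lemma \ref{l1}]
Fix unit vectors $x,y$. In each model, $x\T\Delta y$ is a sum of a bounded number of terms of two types. The first is a centered Gaussian variable with variance at most $C/n$. The second is a centered sum of at most $n$ independent products of two Gaussian variables with bounded variances, divided by a number at least $n/2$. Bernstein's inequality gives
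\begin{align}
\mathbb P(|x\T\Delta y|>t)\le Ce^{-cnt^2},\qquad0<t\le1.\label{bern}
\end{align}

Let $l=s$ or $l=\lceil\kappa^{-2}\rceil$. Take a $1/4$-net of the unit sphere on each support of size $\min(l,p)$. There are at most $(9p)^l$ net points in all. The supremum of $|x\T\Delta y|$ over $l$-sparse unit vectors is at most twice its maximum over pairs of net points. So this supremum is at most $\delta\kappa\sqrt l/2$, except with probability $C(9p)^{2l}\exp(-cn\delta^2\kappa^2l)\le C/p$.

Any $x$ can be split into blocks of $l$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|x\|_2+\|x\|_1/\sqrt l$. The choice $l=\lceil\kappa^{-2}\rceil$ now gives \eqref{E1}, and $l=s$ gives \eqref{E2}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l2}]
For $x\in H$ we have $\tA\T\Sigma x=\tA\T Bx=0$.

In Models (P) and (C), it follows that $X\tA$ is independent of $\cF$. The form of $\hB$ on $H\times H$ is $\cF$-measurable. So is that of $\hS$, because $JH=H$ in Model (C). Given $\cF$, the vector $\tA\T\hB u=(X\tA)\T Xu/n$ is centered Gaussian with covariance $(u\T\hB u/n)\tA\T B\tA$. In Model (P), $\tA\T\hS u=0$. In Model (C), $\tA\T\hS u$ is the average of $\tA\T\hB u$ and $(J\tA)\T\hB(Ju)$, and the second vector has the same form as the first.

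In Model (F), $PF_0x=0$ for $x\in H$, because $(F_0A)\T F_0x=A\T B_0x=0$. Both $Wx$ and $(I-P)Fx=F_0x+n^{-1/2}(Q-P)Gx$ are $\cF$-measurable, which proves the first assertion. The matrices $WA$ and $GA$, and the restriction of $PG$ to $H$, are independent of $\cF$. Given $\cF$, the three vectors
\[
A\T\hS u=\frac{(WA)\T Wu}{n-K},\qquad A\T B^\circ u=\frac{(GA)\T(Q-P)Fu}{\sqrt n},\qquad PFu=\frac{PGu}{\sqrt n}
\]
are therefore centered Gaussian. Their covariances are $\|u\|_n^2I_r/(n-K)$, $\|(Q-P)Fu\|_2^2I_r/n$ and $(u\T\Sigma u)P/n$. Also $\hB-B^\circ=F\T PF$. So on $\Omega$ we have $\|(\hB-B^\circ)u\|_*\le C\|PFu\|_2$ and $\|A\T\hB u\|_2\le\|A\T B^\circ u\|_2+C\|PFu\|_2$.

In all cases the conditional covariances have rank at most $2s$. On $\Omega$ they have norm at most $C\|u\|_\kappa^2/n$. The probability in the lemma is thus at most $C\,\mathbb P(\chi^2_{2s}>cn\eps^2)$. Since $n\eps^2\ge C_1^2s\log p$, this is at most $Cp^{-10s}$ for large $C_1$.
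\end{proof}

\begin{proof}[Proof of Lemma \ref{l3}]
The constraints make $\hG$ diagonal. From $\|\ha_j\|_n=1$ and \eqref{E2} we get $\|R_j\|_2\le C$, and so $\|\ha_j\|_\kappa\le C$. A diagonal entry of $\hG$ is either $1$ or $\ha_j\T\hB\ha_j$, and the latter lies between $f(\ha_j)\ge g/2$ and $C$.

The triangle inequality for the seminorm of $\hM$ gives
\[
\big|(w\T\hG w)^{1/2}-\{(ARw)\T\hM ARw\}^{1/2}\big|\le C\eta\|w\|_2 .
\]
By \eqref{E2}, $A\T\hM A=D+O(\eps)$, and the eigenvalues of $D$ lie in $[g,c_0]$. So the singular values of $R$ lie in $[c,C]$. The other assertions follow from $\hA=AR+E$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l4}]
By \eqref{E1}, $\|x\|_2\le C\|x\|_n+C\sqrt\delta\,\kappa\|x\|_1$ for all $x$. For a tame input, the objective in \eqref{step} is therefore at least
\[
\tfrac12\|x\|_n^2-C\|x\|_n+\tfrac12\kappa\|x\|_1 .
\]
So minimizers $\beta$ on $\cL$ and $\gamma$ on $H$ exist. Their objective values are at most zero, which bounds their $\|\cdot\|_\kappa$-norms by $C$. The optimality conditions are
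\begin{align}
\hS\beta-\xi+\kappa\zeta=\hM\hA\lambda,\qquad\hS\gamma-\xi+\kappa\zeta^\circ=\Sigma\tA\lambda^\circ,\label{kkt}
\end{align}
where $\zeta$ and $\zeta^\circ$ are subgradients of $\|\cdot\|_1$ at $\beta$ and $\gamma$. Multiplying by $\hA\T$ and $\tA\T$ gives
\begin{align}
\hG\lambda=\hA\T(\hS\beta-\xi+\kappa\zeta),\qquad\lambda^\circ=\tA\T(\hS\gamma-\xi+\kappa\zeta^\circ).\label{mult}
\end{align}
By Lemma \ref{l3}, both multipliers have norm at most $C$.

Suppose that $\beta$ has $l\ge1$ nonzero coordinates. Multiply \eqref{kkt} by ${\rm sign}(\beta)/\sqrt l$, and use tameness and \eqref{E1}. This gives
\[
\kappa\sqrt l\le C+(\tfrac14+C\delta)\kappa\sqrt l ,
\]
so $l\le C\kappa^{-2}$. The same argument applies to $\gamma$.

Call a vector {\it thin} if it is a linear combination of at most two such minimizers and a vector supported on $S$. A thin vector has at most $C\kappa^{-2}$ nonzero coordinates, so $\|x\|_\kappa\le C\|x\|_2$. By \eqref{E1}, the norms $\|\cdot\|_2$, $\|\cdot\|_n$ and $\|\cdot\|_\kappa$ are equivalent on thin vectors, and
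\begin{align}
|x\T(\hS-\Sigma)y|+|x\T(\hB-B)y|\le C\delta\|x\|_n\|y\|_n\qquad\text{for thin }x,y.\label{thin}
\end{align}
In particular, a thin $\alpha$ with $\|\alpha\|_n=1$ has $\|\alpha\|_2\le2\sqrt{c_0}$ and $\|B\alpha\|_2\le2c_0^{5/2}$. So $\hB\alpha$ is tame by \eqref{E1}. If $\alpha$ also satisfies \eqref{dec}, then $B^\circ\alpha$ is tame too.

Now let $\alpha$ be an iterate and $\xi=\hB\alpha$. Since $\alpha\in\cL$, multiplying \eqref{kkt} by $\alpha$ gives
\[
b\ge\alpha\T\hS\beta\ge\alpha\T\hB\alpha-\kappa\|\alpha\|_1\ge f(\alpha).
\]
If $b>0$, multiplying by $\alpha^+=\beta/b$ gives $b=(\alpha^+)\T\hB\alpha-\kappa\|\alpha^+\|_1$. As $\hB$ is nonnegative definite,
\[
f(\alpha^+)-f(\alpha)\ge2(\alpha^+-\alpha)\T\hB\alpha-2\kappa(\|\alpha^+\|_1-\|\alpha\|_1)\ge2b(1-\alpha\T\hS\alpha^+).
\]
This is \eqref{ascent}. Finally $|f|\le C$ at every iterate, so $f$ can increase by more than $\kappa^2$ at most $C\kappa^{-2}$ times.
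\end{proof}

\begin{proof}[Proof of Lemma \ref{l5}]
Let $\alpha$ be the iterate before $x$, and write $\beta(\hB\alpha)=bx$. By Lemma \ref{l4} and the stopping rule,
\[
C\ge b\ge f(x)-\kappa^2\ge\nu_{r+1}+g/4,\qquad\|x-\alpha\|_\kappa\le C\kappa .
\]
The optimality condition reads
\begin{align}
(b\hS-\hB)x+\kappa\zeta=\hB(\alpha-x)+\hM\hA\lambda.\label{stat}
\end{align}

We first show that $\lambda$ is small. Each earlier $\ha_j$ satisfies an equation of the form \eqref{stat}, with some $b_j\in[c,C]$. Multiply that equation by $x$. The multiplier term vanishes because $x\in\cL$, and we obtain
\[
|b_jx\T\hS\ha_j-x\T\hB\ha_j|\le\kappa\|x\|_1+C\kappa .
\]
One of the two terms on the left is zero by the constraints. Hence $x\T\hS\ha_j$ and $x\T\hB\ha_j$ are both $O(\kappa\|x\|_1+\kappa)$. Now multiply \eqref{stat} by $\ha_j$. We have $\kappa\|\ha_j\|_1\le C\eps$, because $C_*\eps\le1$, and $\kappa\|x\|_1\le C\eps+\kappa\|h\|_1$. Since $\hG$ is diagonal, it follows that
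\begin{align}
\|\lambda\|_2\le C\sqrt r\,(\eps+\kappa\|h\|_1).\label{lam}
\end{align}

Next multiply \eqref{stat} by $h$. This vector is thin, has norm at most $C$, and satisfies $A\T\Sigma h=A\T Bh=0$. By \eqref{thin},
\[
h\T(b\hS-\hB)h\ge(b-\nu_{r+1})h\T\Sigma h-C\delta\|h\|_2^2\ge c\|h\|_2^2 .
\]
Since $h$ and $x$ agree outside $S$, we have $\kappa h\T\zeta\ge\kappa\|h\|_1-2\eps\|h\|_2$. Also $|h\T\hB(\alpha-x)|\le C\kappa\|h\|_2$. By \eqref{E2} and the bound $\|\lambda\|_2\le C$,
\[
|h\T(b\hS-\hB)Av|+|h\T\hM AR\lambda|\le C\delta(\eps\|h\|_2+\kappa\|h\|_1).
\]
By \eqref{lam} and \eqref{small},
\[
|h\T\hM E\lambda|\le C\eta\|h\|_2\|\lambda\|_2\le C\delta(\eps\|h\|_2+\kappa\|h\|_1).
\]
For small $\delta$, these bounds give
\[
c\|h\|_2^2+\tfrac12\kappa\|h\|_1\le C\eps\|h\|_2 .
\]
The constants here do not depend on $C_*$, $i$ or $r$. This proves the first two assertions and determines $C_*$. For the last one, multiply \eqref{stat} by $A\T$, and use \eqref{E2}, \eqref{lam} and $\|h\|_\kappa\le\eta$.
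\end{proof}

\begin{proof}[Proof of Lemma \ref{l6}]
For a thin $x\in\cL$, write $x=x_\parallel+x_\perp$, where $x_\parallel$ is the $\hS$-orthogonal projection of $x$ onto $V_i$. Both parts are thin and lie in $\cL$. Put
\[
z(x)=\|x_\parallel\|_n,\qquad y(x)=\|x_\perp\|_n,\qquad\Gamma=\hB A-\hS AN .
\]
Since $BA=\Sigma AN$, we have $\|\Gamma\T x\|_2\le C\delta\|x\|_n$ for all thin $x$. The better bound $C\eps\|x\|_n$ holds if $x\in V$, by \eqref{E2}, or if $x$ is thin and satisfies \eqref{dec}. The eigenvector expansion and \eqref{thin} give, for thin $x,x'$,
\begin{align}
x\T\hB x'\le(\nu_{r+1}+C\delta)\|x\|_n\|x'\|_n+C\|A\T\Sigma x\|_2\|A\T\Sigma x'\|_2.\label{spec}
\end{align}

\medskip\noindent{\it Step 1: the constraints control the rest of $V$.} Let $x\in\cL$ be thin, and put $q=A\T\hS x_\perp$. Since $V_i=\{Av:T\T v=0\}$, the vector $q$ lies in the column space of $T$; for $i=1$ it is zero. The vector $A\T\hM x_\perp$ equals $Dq$ or $Dq+\Gamma\T x_\perp$. So $\hA\T\hM x_\perp=0$ and Lemma \ref{l3} imply $\|T\T q\|_2\le C(\eta\|x\|_n+\|\Gamma\T x\|_2)$. The singular values of $T$ are at least $c$, and therefore
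\begin{align}
\|A\T\hS x_\perp\|_2+\|A\T\hB x_\perp\|_2\le C(\eta\|x\|_n+\|\Gamma\T x\|_2).\label{perp}
\end{align}

\medskip\noindent{\it Step 2: one step of the run.} Let $\beta=\beta(\xi)$ for any tame $\xi$. Multiplying \eqref{kkt} by vectors in $V_i$ gives
\begin{align}
|z(\beta)-\sigma(\xi)|\le C\eps.\label{sig}
\end{align}
Now let $\xi=\hB\alpha$ for an iterate $\alpha$ with $z(\alpha)>0$. The vector $a=\alpha_\parallel/z(\alpha)$ has $a\T\hB a\ge\nu_r-C\eps$. Using it in the definition of $\sigma$, together with \eqref{perp}, we find
\begin{align}
z(\beta)\ge\nu_rz(\alpha)-C(\eta+\|\Gamma\T\alpha\|_2).\label{zrec}
\end{align}

Multiplying \eqref{kkt} by $\beta_\perp$ gives $y(\beta)^2\le\beta_\perp\T\hB\alpha+\kappa\|\beta_\parallel\|_1$. By \eqref{perp} with $x=\beta_\perp$ and by \eqref{thin}, both $A\T\hB\beta_\perp$ and $A\T\Sigma\beta_\perp$ have norm at most $C\delta y(\beta)$. Split $\alpha=\alpha_\parallel+\alpha_\perp$ and apply \eqref{spec} to the second part. This gives $y(\beta)^2\le\{\nu_{r+1}y(\alpha)+C\delta\}y(\beta)+C\eps$. As $\eps\le\delta^2$,
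\begin{align}
y(\beta)\le\nu_{r+1}y(\alpha)+C\delta.\label{yrec}
\end{align}

The bound $\|\Gamma\T\alpha\|_2\le C\delta$ is too weak for \eqref{zrec} while $z(\alpha)$ is small. The next two steps improve it.

\medskip\noindent{\it Step 3: comparing the two minimizers.} Let $\xi,\xi^\circ$ be any tame inputs with $\|\tA\T\xi^\circ\|_2\le C\eps$. Put $\beta=\beta(\xi)$, $\gamma=\gamma(\xi^\circ)$ and $d=\beta-\gamma$, and suppose that $\gamma$ satisfies \eqref{dec}. Subtract the two optimality conditions and multiply by $d$. Since $d\T(\zeta-\zeta^\circ)\ge0$,
\[
\|d\|_n^2\le d\T(\xi-\xi^\circ)+C\|d\|_n(\|\lambda\|_2+\|\lambda^\circ\|_2).
\]
By \eqref{mult}, \eqref{dec} and Lemma \ref{l3},
\[
\|\lambda^\circ\|_2\le C\eps,\qquad\|\lambda\|_2\le C(\|A\T\hS\beta\|_2+\|A\T\xi\|_2+\eta).
\]
By \eqref{perp}, $\|A\T\hS\beta\|_2\le C\{z(\beta)+\eta+\|\Gamma\T\beta\|_2\}$. Here $z(\beta)\le C\|A\T\xi\|_2+C\eps$ by \eqref{sig}, and $\|\Gamma\T\beta\|_2\le\|\Gamma\T\gamma\|_2+\|\Gamma\T d\|_2\le C\eps+C\delta\|d\|_n$. Therefore
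\begin{align}
(1-C\delta)\|d\|_n^2\le d\T(\xi-\xi^\circ)+C\|d\|_n(\|A\T\xi\|_2+\eta).\label{comp}
\end{align}

\medskip\noindent{\it Step 4: the two trajectories stay close.} Put $\vartheta=g^2/4$. By Condition \ref{c2},
\begin{align}
\nu_{r+1}+g/4\le(1-2\vartheta)(\nu_r-g/4).\label{ratio}
\end{align}
Every iterate satisfies $f(\alpha)\ge\nu_r-Cy(\alpha)-C\eps$, because $\kappa\|\alpha\|_1\le C\eps+Cy(\alpha)$. So we can fix a constant $y_0>0$ such that $y(\alpha)<y_0$ implies $f(\alpha)\ge\nu_r-g/2$. Let $\Lambda_1$ be a large constant, chosen before $\delta$, and put $z_0=\vartheta/\Lambda_1$.

We show by induction that, up to the first time at which $y(\alpha^{(t)})<y_0$, the iterates satisfy
\begin{align}
z(\alpha^{(t)})\ge c\rho,\qquad\text{and}\qquad z(\alpha^{(t)})>z_0\ \ \text{or}\ \ \|\alpha^{(t)}-u_t\|_n\le\Lambda_1z(\alpha^{(t)}).\label{inv}
\end{align}
While $z(\alpha^{(t)})\le z_0$, the induction also shows that $u_t$ is thin with $\|u_t\|_n=1$.

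The following observation handles the normalization. Suppose that $\beta\ne0$ and
\begin{align}
\|\beta-\gamma\|_n\le(1-2\vartheta)\Lambda_1z(\beta).\label{pre}
\end{align}
Suppose also that $\alpha^+=\beta/\|\beta\|_n$ has $z(\alpha^+)\le z_0$. Then $\|\gamma\|_n\ge(1-\vartheta)\|\beta\|_n$. With $u^+=\gamma/\|\gamma\|_n$, we have the identity
\[
\|\beta-\gamma\|_n^2=(\|\beta\|_n-\|\gamma\|_n)^2+\|\beta\|_n\|\gamma\|_n\|\alpha^+-u^+\|_n^2 .
\]
It gives $\|\alpha^+-u^+\|_n\le\Lambda_1z(\alpha^+)$. So \eqref{pre} implies the second part of \eqref{inv} for $\alpha^+$.

For $t=0$, \eqref{good} and \eqref{small} give $\|A\T\xi\|_2+\eta\le C\sigma(\xi)$. By \eqref{sig}, $z(\beta)\ge\sigma(\xi)/2$. As $\|\beta\|_n\le C$, we get $z(\alpha^{(0)})\ge c\rho$. By \eqref{comp}, $\|\beta-\gamma_0\|_n\le Cz(\beta)$, which is \eqref{pre} for large $\Lambda_1$.

Now let $\alpha=\alpha^{(t)}$ satisfy \eqref{inv}. Write $z=z(\alpha)$, $y=y(\alpha)$ and $\beta=\beta(\hB\alpha)$, and suppose that $y\ge y_0$. If $z>z_0$, then $\|\Gamma\T\alpha\|_2\le C\delta\le C\delta\Lambda_1z$. If $z\le z_0$, then
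\[
\|\Gamma\T\alpha\|_2\le\|\Gamma\T u_t\|_2+\|\Gamma\T(\alpha-u_t)\|_2\le C\eps+C\delta\Lambda_1z .
\]
Also $\eta\le C\delta^2z$. For small $\delta$, \eqref{zrec} and \eqref{yrec} therefore yield
\begin{align}
z(\beta)\ge(\nu_r-g/4)z,\qquad y(\beta)\le(\nu_{r+1}+g/4)y.\label{both}
\end{align}
So $\beta\ne0$. By \eqref{ratio}, the values $z^+,y^+$ at the next iterate satisfy
\begin{align}
y^+/z^+\le(1-2\vartheta)\,y/z.\label{tan}
\end{align}
In particular $z^+\ge z$. This proves \eqref{inv} at time $t+1$ when $z>z_0$.

When $z\le z_0$, apply \eqref{comp} with $\xi=\hB\alpha$ and $\xi^\circ=B^\circ u_t$. These inputs are tame by the proof of Lemma \ref{l4}, and $\|\tA\T\xi^\circ\|_2\le C\eps$ by \eqref{dec}. Take $\delta\Lambda_1\le1$. Then \eqref{perp} gives $\|A\T\xi\|_2+\|A\T\hS\alpha\|_2\le Cz$. By \eqref{dec} and \eqref{thin}, also $\|A\T\Sigma(\alpha-u_t)\|_2\le Cz$. Since
\[
\xi-\xi^\circ=\hB(\alpha-u_t)+(\hB-B^\circ)u_t ,
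\]
the bounds \eqref{spec} and \eqref{comp} give
\[
\|\beta-\gamma_{t+1}\|_n\le(\nu_{r+1}+C\delta)\Lambda_1z+Cz\le(\nu_{r+1}\Lambda_1+C')z ,
\]
where $C'$ does not depend on $\Lambda_1$. Choose $\Lambda_1\ge4C'/g$. Then \eqref{ratio} and \eqref{both} imply \eqref{pre}. This completes the induction.

\medskip\noindent{\it Step 5: conclusion.} By \eqref{tan} and $z(\alpha^{(0)})\ge c\rho$, we reach $y<y_0$ within $t_0$ steps. So \eqref{dec} was needed only up to time $t_0$.

The run does not stop earlier. Indeed, $(z,y)$ and $(z^+,y^+)$ are unit vectors in the plane, at distance at most $\|\alpha^+-\alpha\|_n$. Hence, while $y\ge y_0$, \eqref{t1} is not needed and \eqref{tan} alone gives
\[
\|\alpha^+-\alpha\|_n\ge yz^+-y^+z\ge2\vartheta y_0z^+ .
\]
By \eqref{ascent} and \eqref{both}, the increase of $f$ is at least $c\,z(\beta)z^+\ge c\rho^2>\kappa^2$.

Thus some iterate has $f\ge\nu_r-g/2>0$. By Lemma \ref{l4}, no later step has a zero solution, and $f$ does not decrease. The output therefore has $f\ge\nu_r-g/2$.
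\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Bing, X., Li, B. and Wegkamp, M. (2024). A new regression lens on multi-class classification. arXiv:2402.14260 (revised 2026).
\item Cai, T. T. and Zhang, L. (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. {\it J. R. Stat. Soc. B} 81, 675--705.
\item Chen, Y., Chi, Y., Fan, J. and Ma, C. (2019). Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. {\it Math. Program.} 176, 5--37.
\item Ding, Y., Kunisky, D., Wein, A. S. and Bandeira, A. S. (2024). Subexponential-time algorithms for sparse PCA. {\it Found. Comput. Math.} 24, 865--914.
\item Gao, C., Ma, Z., Ren, Z. and Zhou, H. H. (2015). Minimax estimation in sparse canonical correlation analysis. {\it Ann. Statist.} 43, 2168--2197.
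\item Gao, C., Ma, Z. and Zhou, H. H. (2017). Sparse CCA: adaptive estimation and computational barriers. {\it Ann. Statist.} 45, 2074--2101.
\item Gaynanova, I. (2020). Prediction and estimation consistency of sparse multi-class penalized optimal scoring. {\it Bernoulli} 26, 286--322.
\item Gaynanova, I., Booth, J. G. and Wells, M. T. (2013). Supervised classification using sparse Fisher's LDA. arXiv:1301.4976.
\item Hardt, M. and Price, E. (2014). The noisy power method: a meta algorithm with applications. {\it Adv. Neural Inf. Process. Syst.} 27.
\item Holtzman, G., Soffer, A. and Vilenchik, D. (2020). A greedy anytime algorithm for sparse PCA. {\it Conference on Learning Theory}; arXiv:1910.06846.
\item Journ\'ee, M., Nesterov, Y., Richt\'arik, P. and Sepulchre, R. (2010). Generalized power method for sparse principal component analysis. {\it J. Mach. Learn. Res.} 11, 517--553.
\item Kumar, S., Sarkar, P., Tian, K. and Zhang, P. (2026). Combinatorial sparse PCA beyond the spiked identity model. arXiv:2603.02607.
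\item Luo, R. and Qi, X. (2015). Sparse Fisher's discriminant analysis with thresholded linear constraints. arXiv:1508.01113.
\item Ma, Z. (2013). Sparse principal component analysis and iterative thresholding. {\it Ann. Statist.} 41, 772--801.
\item Mai, Q., Yang, Y. and Zou, H. (2019). Multiclass sparse discriminant analysis. {\it Statist. Sinica} 29, 97--111.
\item Qi, X., Luo, R., Carroll, R. J. and Zhao, H. (2015). Sparse regression by projection and sparse discriminant analysis. {\it J. Comput. Graph. Statist.} 24, 416--438.
\item Tan, K. M., Wang, Z., Liu, H. and Zhang, T. (2018). Sparse generalized eigenvalue problem: optimal statistical rates via truncated Rayleigh flow. {\it J. R. Stat. Soc. B} 80, 1057--1086.
\item Vu, V. Q., Cho, J., Lei, J. and Rohe, K. (2013). Fantope projection and selection: a near-optimal convex relaxation of sparse PCA. {\it Adv. Neural Inf. Process. Syst.} 26.
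\item Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. {\it Ann. Statist.} 41, 2905--2947.
\item Witten, D. M. and Tibshirani, R. (2011). Penalized classification using Fisher's linear discriminant. {\it J. R. Stat. Soc. B} 73, 753--772.
\item Yuan, X.-T. and Zhang, T. (2013). Truncated power method for sparse eigenvalue problems. {\it J. Mach. Learn. Res.} 14, 899--925.
\end{list}

\end{document}
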